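# Global Asymptotic Stability of Semialgebraic Monotone Systems Is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global stability of monotone systems on the positive orthant whose vector fields are locally Lipschitz and semialgebraic. Two facts motivate the work. The signs of a monotone vector field determine local asymptotic stability, but not global asymptotic stability. For general polynomial vector fields, the global property is even undecidable. We prove that the origin of a semialgebraic monotone system is globally asymptotically stable if and only if two differential inequalities have no escaping solution in the field of transseries. Combined with theorems of Aschenbrenner, van den Dries and van der Hoeven, this gives an algorithm that decides global asymptotic stability, in every dimension, for such systems with real algebraic coefficients. It also shows that every semialgebraic family of such systems has a semialgebraic stability region. No boundedness, irreducibility, homogeneity or hyperbolicity is assumed. The main step is to enclose an arbitrary trajectory by a non-oscillating envelope. We obtain no complexity bound.

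## I. Introduction

A dynamical system is monotone if ordered initial states give rise to ordered trajectories. Monotone models are common in biology and chemistry [1], [2], and they arise as comparison systems whenever a large network is studied through one Lyapunov function per subsystem [3]. In these applications, one usually wants to know whether all trajectories converge to an equilibrium.

For monotone *linear* systems, the answer is a static test: $\dot x=Ax$ is asymptotically stable exactly when no nonzero vector $v\ge 0$ satisfies $Av\ge 0$ [4]. The local theory of monotone *nonlinear* systems is similar. Building on [3] and [6], Feyzmahdavian, Besselink and Johansson [5] showed that local asymptotic stability is equivalent to the existence of a max-separable Lyapunov function on a compact box, and to the existence of a path on which the vector field is negative. They deduced that it is unaffected by componentwise scalings (D-stability) and by time-delays.

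The global problem is harder, because trajectories may be unbounded. A unique equilibrium attracts everything if all trajectories are known to be bounded [7]. Other sufficient conditions rest on homogeneity [5], small gains [3], [8], [9], or bounds on the Jacobian [10], [11]. However, a globally asymptotically stable monotone system may have neither a max-separable nor a sum-separable global Lyapunov function [6]. To our knowledge, no exact finite test was available, even for polynomial monotone systems.

Without monotonicity, no such test exists. Arnold showed that stability of polynomial vector fields admits no algebraic criterion [12]. Korda [13] recently proved that Lyapunov stability is undecidable, and Shevchenko, Liu and Liu [14] proved the same for global asymptotic stability.

The main contribution of this paper is an exact and decidable criterion for global asymptotic stability of monotone systems with locally Lipschitz semialgebraic vector fields. This class includes the polynomial, rational and piecewise-affine monotone systems. The contribution has three parts.

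First, we show that the linear test has a global nonlinear counterpart. The real vector $v$ is replaced by a vector $y$ of transseries, and $Av\ge0$ is replaced by $f(y)\ge\dot y$. A second inequality of the same kind accounts for escape in finite time.

Second, we prove that every forward complete trajectory has an upper envelope that lies in a Hardy field and satisfies $\dot y\le f(y)$. Thus, whenever a trajectory fails to converge, there is a non-oscillating witness of that failure.

Third, we conclude that global asymptotic stability, forward completeness and boundedness of all solutions are decidable when the coefficients are real algebraic. In a semialgebraic family, each property is described by finitely many polynomial inequalities in the parameters.

The proofs rely on deep results of Aschenbrenner, van den Dries and van der Hoeven [15], [16]. The idea of producing Hardy field germs by gluing, and the use of pseudo-Cauchy sequences and iterated logarithmic derivatives to control it, come from their work [17] and from Sjödin [18]. What we add is that the glued germ can be made to touch a prescribed function from above infinitely often. Touching is exactly what is needed to exploit monotonicity.

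Section II collects preliminaries. Section III presents the stability criterion, and Section IV its algorithmic consequences. Section V gives applications, and Section VI concludes. The main proofs are in the Appendix.

*Notation.* We write $\mathbb R_+=[0,\infty)$, $\mathcal I_n=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are componentwise. A statement about time holds *eventually* if it holds for all large $t$, and *frequently* if it holds for arbitrarily large $t$. A *germ* is a class of real functions that agree eventually. Both $\dot y$ and $y'$ denote the time derivative.

## II. Problem Statement and Preliminaries

We consider the system
$$\dot x=f(x),\qquad x\in\mathbb R^n_+, \tag{1}$$
and denote its maximal solution from $x_0$ by $x(t,x_0)$.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. It is semialgebraic *over $\mathbb Q$* if the polynomials can be chosen with rational coefficients. Allowing real algebraic coefficients gives the same class. A map is semialgebraic if its graph is.

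**Assumption 1.** The map $f:\mathbb R^n_+\to\mathbb R^n$ is locally Lipschitz and semialgebraic, $f(0)=0$, and $f$ satisfies the Kamke condition
$$x\le z,\quad x_i=z_i\quad\Longrightarrow\quad f_i(x)\le f_i(z). \tag{2}$$

### A. Preliminaries on Monotone Systems

Under Assumption 1, the orthant is forward invariant and (1) is monotone [1]. We use monotonicity in the following form.

**Proposition 1** ([21]). *Let $y$ be a $C^1$ function with values in $\mathbb R^n_+$ such that $\dot y\le f(y)$ and $y(0)\le x_0$. Then $y(t)\le x(t,x_0)$ for all $t\ge0$ at which both sides are defined.*

**Definition 1.** System (1) is *forward complete* if every solution exists for all $t\ge0$. The origin is *globally asymptotically stable* if, in addition, it is Lyapunov stable and every solution converges to it.

### B. Preliminaries on Hardy Fields

A *Hardy field* is a field of germs of differentiable functions that is closed under differentiation. Each of its elements has an eventually constant sign, so the field is ordered. Each element is also eventually monotone, and so has a limit in $[-\infty,\infty]$. By Zorn's lemma, every Hardy field is contained in a maximal one.

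**Proposition 2.**

- *(a) ([20]) Every maximal Hardy field contains $\mathbb R$ and the germ $t$. It is real closed, and it is closed under exponentials, logarithms of positive elements, and antiderivatives.*
- *(b) ([18], [19]) Every continuous germ is bounded above by an element of some Hardy field.*

Let $M$ be a maximal Hardy field. By the Tarski–Seidenberg theorem [22], semialgebraic sets and maps extend from $\mathbb R$ to $M$ and keep their first-order properties. A semialgebraic relation holds between elements of $M$ if and only if it holds eventually between their values.

### C. Preliminaries on Transseries

The ordered differential field $\mathbb T$ of logarithmic-exponential *transseries* [15] consists of formal series built from $t$ and real constants by sums, products, exponentials and logarithms. An example is
$$e^{\sqrt t}-3t^{\sqrt2}\log t+\sum_{k\ge0}k!\,t^{-k}.$$
Its field of constants is $\mathbb R$. Below, a *formula* is a first-order formula in the symbols $0,1,+,\cdot,\le$ and the derivation. A *sentence* is a formula without free variables.

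**Proposition 3.**

- *(a) ([16]) Every maximal Hardy field satisfies the same sentences as $\mathbb T$.*
- *(b) ([15, Chapter 16]) There is an algorithm that decides whether a given sentence holds in $\mathbb T$.*
- *(c) ([15, Chapter 16]) For every formula $\Phi(a_1,\dots,a_k)$, the set of $a\in\mathbb R^k$ such that $\Phi(a)$ holds in $\mathbb T$ is semialgebraic over $\mathbb Q$.*

The rationality in (c) follows from the quantifier elimination in [15, Theorem 16.0.1]. Indeed, at real arguments, the auxiliary predicates of that theorem reduce to sign conditions: $a\preccurlyeq b$ means $a=0$ or $b\neq0$, while $\Lambda(a)$ and $\Omega(a)$ both mean $a\le0$.

By (c), for each $\Phi$ there is a Boolean combination $\Psi$ of rational polynomial inequalities such that $\mathbb T$ satisfies
$$\forall a\ \bigl(\dot a_1=\dots=\dot a_k=0\ \Rightarrow\ (\Phi(a)\Leftrightarrow\Psi(a))\bigr). \tag{3}$$
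By (a), every maximal Hardy field satisfies (3) as well. Hence (a) remains true for sentences with real parameters.

### D. Main Goals

Our goals are (i) to find a necessary and sufficient condition for global asymptotic stability under Assumption 1, and (ii) to show that this condition can be checked in finitely many steps.

## III. Global Stability of Monotone Nonlinear Systems

Consider two problems for an unknown vector $y\ge0$ with entries in a Hardy field or in $\mathbb T$:
$$\dot y\le f(y),\qquad \textstyle\sum_i y_i> c\ \text{ for some real } c>0; \tag{E1}$$
$$\tau^2\dot y\le f(y)\ \text{ for some }\tau\text{ with }\dot\tau=1,\qquad \textstyle\sum_i y_i>c\ \text{ for every real } c. \tag{E2}$$
Here $\tau$ equals $t$ up to an additive constant. Inequalities between germs are required to hold eventually. Problem (E1) describes failure to converge. Problem (E2) describes escape in finite time, after the escape time has been moved to infinity.

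**Theorem 1.** *Under Assumption 1, the following statements are equivalent:*

1. *The origin of (1) is globally asymptotically stable.*
2. *Neither (E1) nor (E2) has a solution in any Hardy field.*
3. *Neither (E1) nor (E2) has a solution in $\mathbb T$.*

*Moreover, (1) is forward complete if and only if (E2) has no solution in $\mathbb T$. All solutions of (1) are bounded if and only if, in addition, every solution of (E1) in $\mathbb T$ is bounded by a real vector.*

*Proof.* See Appendix E.

The constant solutions of (E1) are the nonzero vectors $v\ge0$ with $f(v)\ge0$, which are the obstructions known from the linear and local theories. Theorem 1 identifies all the remaining obstructions. The transseries in statement 3 are formal and need not converge.

**Example 1.** For $b>0$, consider the monotone polynomial system
$$\dot x_1=x_2-x_1,\qquad \dot x_2=x_1^2(1+x_3)-x_2^2-x_2,\qquad \dot x_3=-bx_3^2. \tag{4}$$
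We show that the origin is globally asymptotically stable if and only if $b\ge1/2$.

For $b<1/2$, choose $c$ with $c(1/b-2)>1$. Substitution shows that $y=(ct,\ c(t+1),\ 1/(bt))$ solves (E1).

For $b\ge1/2$, suppose that $y$ solves (E1) or (E2) in a Hardy field. A bounded solution of (E1) would have a limit $v\ne0$ with $f(v)\ge0$, and no such $v$ exists. So $y$ is unbounded, while $y_3$ is nonincreasing. A Hardy field element that tends to $+\infty$ has positive derivative. The first two inequalities therefore give $y_1,y_2\to\infty$ and
$$y_2^2+y_2<y_1^2(1+y_3). \tag{5}$$
For (E2), this yields $\tau^2\dot y_1\le Cy_1$ for a constant $C$, so $y_1$ is bounded, a contradiction. For (E1), the third inequality gives $y_3\le2/t$ after a shift of time. Then (5) gives $y_2+1/4<y_1(1+1/t)$. Hence $(y_1/t)'\le-1/(4t)$, which contradicts $y_1\ge0$.

**Remark 1.** Changing $b$ in (4) only rescales the third equation. Thus global asymptotic stability is not determined by the signs of $f$, and it does not imply global D-stability. Moreover, $f(v)\le0$ forces $v_1v_3\le1$, so large boxes $[0,v]$ are never forward invariant. No radially unbounded Lyapunov function $\max_iV_i(x_i)$ with increasing components exists for any $b$. The local equivalences of [5] therefore do not extend verbatim to the whole orthant.

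**Example 2.** Semialgebraic curves cannot replace transseries in Theorem 1. For $0<b<1$, the monotone system
$$\dot x_1=x_1\,\frac{x_1x_2-1}{x_1x_2+1},\qquad \dot x_2=-bx_2$$
is forward complete and has the unbounded solution $\bigl(\tfrac{1+b}{1-b}e^{bt},\,e^{-bt}\bigr)$. However, if $y\ge0$ is semialgebraic in $t$ and $\dot y\le f(y)$, then $y_2=O(e^{-bt})$. This forces $y_2=0$ eventually, and then $y_1\to0$.

Theorem 1 rests on the next result, in which the trajectory may oscillate arbitrarily.

**Theorem 2.** *Let $F:[t_0,\infty)\times\mathbb R^n_+\to\mathbb R^n$ be continuous and semialgebraic, and let $F(t,\cdot)$ satisfy (2) for each $t$. Let $x:[t_0,\infty)\to\mathbb R^n_+$ be a $C^1$ function with $\dot x\le F(t,x)$. Then there are a maximal Hardy field $M$ and a vector $y\in M^n$ such that, eventually,*
$$y\ge0,\qquad \dot y\le F(t,y),$$
*and such that, for every $i\in\mathcal I_n$ and every positive $\varepsilon\in M$,*
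$$x_i\le y_i+\varepsilon\ \text{ eventually},\qquad x_i>y_i-\varepsilon\ \text{ frequently}. \tag{6}$$

*Proof.* See Appendix D.

**Remark 2.** The mechanism is as follows. Suppose that $y\ge x$ lies in a Hardy field and that each $y_i$ meets $x_i$ frequently. At a meeting time, (2) gives
$$\dot y_i=\dot x_i\le F_i(t,x)\le F_i(t,y).$$
Different components meet at different times. In a Hardy field, however, an inequality that holds frequently holds eventually. All $n$ inequalities therefore hold simultaneously. The work lies in constructing $y$.

## IV. Decidability of Global Stability

We now allow the system to depend on parameters.

**Theorem 3.** *Let $A\subseteq\mathbb R^k$ and $f:\mathbb R^n_+\times A\to\mathbb R^n$ be semialgebraic, and suppose that $f(\cdot,a)$ satisfies Assumption 1 for every $a\in A$. For each of the following properties, the set of parameters $a$ for which $\dot x=f(x,a)$ has the property is semialgebraic:*

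1. *The origin is globally asymptotically stable.*
2. *The system is forward complete.*
3. *All solutions are bounded.*

*If $f$ is semialgebraic over $\mathbb Q$, an algorithm computes, from a description of its graph, a description of each set by rational polynomial inequalities. In particular, the three properties are decidable for a single system that satisfies Assumption 1 and is semialgebraic over $\mathbb Q$.*

*Proof.* See Appendix F.

One algorithm works for all dimensions. Assumption 1 can itself be checked by Tarski's decision procedure, since local Lipschitz continuity and (2) are first-order properties over $\mathbb R$.

**Remark 3.** The results on global asymptotic stability also cover vector fields that satisfy Assumption 1 on all of $\mathbb R^n$. Every solution then lies between a solution in $-\mathbb R^n_+$ and a solution in $\mathbb R^n_+$. It is therefore necessary and sufficient to test $f(x)$ and $-f(-x)$ on $\mathbb R^n_+$.

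## V. Applications of the Main Results

### A. Polynomial monotone systems

The first application contrasts with the negative results in [12]–[14].

**Corollary 1.** *Given $n$ and $d$, one can compute a Boolean combination of rational polynomial inequalities in the coefficients of a polynomial vector field on $\mathbb R^n_+$ of degree at most $d$, which holds exactly when the field is monotone and has a globally asymptotically stable equilibrium at the origin.*

*Proof.* The coefficient vectors satisfying $f(0)=0$ and (2) form a computable semialgebraic set $A$ over $\mathbb Q$. Apply Theorem 3. ∎

The criterion covers equilibria of any degeneracy, as well as boundary cases such as $b=1/2$ in Example 1.

### B. Global D-stability and robust design

**Corollary 2.** *For data that are semialgebraic over $\mathbb Q$, the following questions are decidable:*

1. *Given $f$ satisfying Assumption 1, is the origin of $\dot x=\Delta f(x)$ globally asymptotically stable for every constant positive diagonal matrix $\Delta$?*
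2. *Given a family $f(x,\kappa,a)$ with design parameter $\kappa\in B$ and uncertain parameter $a\in A$, is there a $\kappa$ such that, for all $a$, the field $f(\cdot,\kappa,a)$ satisfies Assumption 1 and has a globally asymptotically stable origin?*

*Proof.* Compute the stability region in the parameters $\Delta$ or $(\kappa,a)$ by Theorem 3. Each question is then a first-order sentence over $\mathbb R$. ∎

### C. Interconnected (non-monotone) systems

Consider a locally Lipschitz network with state $z=(z_1,\dots,z_n)$, evolving on a closed set that contains the origin. Call it *$f$-dissipative* if there are positive definite, radially unbounded $C^1$ functions $V_i$ such that, along its solutions,
$$\tfrac{d}{dt}V_i(z_i)\le f_i\bigl(V_1(z_1),\dots,V_n(z_n)\bigr),\qquad i\in\mathcal I_n.$$
Small-gain theorems such as those in [8], [9] deduce stability from these inequalities. For semialgebraic data, we obtain an exact condition for any number of subsystems.

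**Corollary 3.** *Under Assumption 1, every $f$-dissipative network has a globally asymptotically stable origin if and only if neither (E1) nor (E2) has a solution in $\mathbb T$.*

*Proof.* Sufficiency follows from Theorem 1 and Proposition 1. For necessity, note that (1) is itself $f$-dissipative, with $V_i(x_i)=x_i$ on $\mathbb R_+$. ∎

## VI. Conclusions

For locally Lipschitz semialgebraic monotone systems, every failure of global asymptotic stability is witnessed by a transseries solution of a differential inequality. As a consequence, global asymptotic stability is a semialgebraic condition on the parameters, and it is decidable for real algebraic coefficients. Our algorithm uses the full decision procedure for $\mathbb T$, and we make no claim about its efficiency. The results do not cover time-delays, since a delayed term is not an operation of the differential field. Finding a practical algorithm and treating a given constant delay remain open.

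## Appendix

We first prove the lemma on which the three theorems depend. Throughout, $M$ is a maximal Hardy field, $\mathcal O$ is its ring of bounded elements, and $M\{Y\}$ is the ring of polynomials in $Y,Y',Y'',\dots$ over $M$. An element is *infinite* if it tends to $+\infty$. We write $\zeta>G$ if $\zeta$ exceeds every element of the set $G$.

Three elementary facts about $M$ are used without comment. Infinite elements have positive derivatives. Positive elements that tend to zero have negative derivatives. If $a$ is bounded and $h$ is infinite, then $a'/h'\to0$.

A *gap* is a partition $M=L\cup U$ into nonempty sets with $L<U$, where $L$ has no greatest element and $U$ has no least element. An interval *straddles* the gap if its endpoints lie on different sides. For a continuous germ $x$, put
$$U(x)=\{u\in M: x\le u\text{ eventually}\},\qquad L(x)=M\setminus U(x).$$
We say that $y$ *touches* $x$ if $y\ge x$ eventually and $y=x$ frequently.

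**Lemma 1.** *Let $K\subseteq M$ be a countable differential subfield, and let $x$ be a continuous germ such that $(L(x),U(x))$ is a gap. Then some Hardy field contains both $K$ and a germ that touches $x$.*

The new Hardy field is not required to contain $M$. The proof occupies Appendices A–C.

### A. The structure of gaps

Call a gap *centered* if there are $p\in M$, a nonzero $m\in M$, and a convex additive subgroup $G\subseteq M$ such that
$$\{\eta\in M:(\eta-p)/m>G\}=\begin{cases}U,&m>0,\\ L,&m<0.\end{cases} \tag{7}$$

The next lemma restates results of [15], [16] in the form that we need.

**Lemma 2.** *Let $(L,U)$ be a gap that is not centered, and let $P\in M\{Y\}$ be nonzero. There are $p,m\in M$ and an infinite $h\in M$ with $p-m\in L$, $p+m\in U$, $P(p)\ne0$, and*
$$P(p+mZ)=P(p)\bigl(1+R(Z,\delta Z,\delta^2Z,\dots)\bigr),\qquad \delta=\frac1{h'}\frac d{dt}, \tag{8}$$
*where $R$ is a polynomial over $M$ whose coefficients all tend to zero.*

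*Proof.* Adjoin an element $\ell$ with $L<\ell<U$ to the ordered field $M$. Let $v$ be the natural valuation, and write $a\prec b$ for $v(a)>v(b)$.

Suppose that $v(\ell-p)$ is maximal for some $p\in M$. If it were equal to $v(b)$ with $b\in M$, then $\ell-p-cb$ would have larger valuation for a suitable real $c$. So it is not the valuation of an element of $M$. Hence $\{b\in M:|b|<|\ell-p|\}$ is a convex subgroup, and the gap is centered, a contradiction. Therefore $v(\ell-M)$ has no maximum, and $\ell$ is a pseudolimit of a pseudo-Cauchy sequence with no pseudolimit in $M$.

By [16], $M$ is a Liouville closed, $\omega$-free and newtonian $H$-field. We use three results on such fields.

- By [15, Theorem 11.4.1], the sequence has a pseudolimit in an immediate asymptotic extension of $M$. This pseudolimit has the same valuative distances to elements of $M$ as $\ell$.
- Suppose that, whenever $\ell-p\prec q$ with $p,q\in M$, there is a nonzero $m\prec q$ such that $P(p+mZ)$ has Newton degree at least one. Then $M$ has a proper immediate differentially algebraic asymptotic extension [15, Section 11.4, in particular Lemma 11.4.8].
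- The field $M$ has no such extension [15, Theorem 14.0.2].

It follows that there are $p,q\in M$ with $\ell-p\prec q$ such that $P(p+mZ)$ has Newton degree zero for all nonzero $m\prec q$. Since the value group is divisible, we can choose $m>0$ with $\ell-p\prec m\prec q$. Then $p-m\in L$ and $p+m\in U$.

Newton degree zero implies the following. For some active $\phi>0$, when $P(p+mZ)$ is written in terms of the derivation $\phi^{-1}d/dt$, its constant term strictly dominates all its other coefficients. Here *active* means that $g'/g=O(\phi)$ for some $g\in M$ with $\log|g|$ unbounded. Thus $h=\int\phi$ is infinite, and (8) holds. ∎

We reduce centered gaps by repeated differentiation. Start with $c_0=(L_0,U_0)=(L(x),U(x))$. If $c_j=(L_j,U_j)$ is not centered, stop. Otherwise, choose $p_j,m_j,G_j$ as in (7). Since $c_j$ is a gap, $G_j$ is neither $\{0\}$ nor $M$. Rescaling $m_j$, we arrange that $1\in G_j$, so that $\mathcal O\subseteq G_j$. Define
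$$L_{j+1}=\Bigl\{\eta\in M:\int e^\eta\in G_j\Bigr\},\qquad U_{j+1}=\Bigl\{\eta\in M:\int e^\eta>G_j\Bigr\}. \tag{9}$$

The choice of antiderivative is irrelevant, and these sets partition $M$ with $L_{j+1}<U_{j+1}$. The first contains $-t$, and the second contains $\log\zeta'$ for every $\zeta>G_j$. Both are invariant under adding real constants, so they form a gap $c_{j+1}$. The same invariance allows us to take $m_{j+1}=\pm1$, with $1\in G_{j+1}$, if $c_{j+1}$ is centered. We always do so.

Either the process stops at a gap $c_r$, $r\ge0$, that is not centered (the *finite case*), or it never stops (the *infinite case*).

**Lemma 3.** *In the infinite case, the following hold for every $j\ge0$.*

- *(a) $G_{j+1}\subseteq G_j$, and $G_j$ contains an infinite element.*
- *(b) If $h\in G_j$ is infinite, then $p_{j+1}-\log h'\in G_j$.*
- *(c) If $G_{j+1}=G_j$, then $m_{j+1}=1$.*
- *(d) For every interval $J$ straddling $c_{j+1}$, the map $D_j(\eta)=\log\bigl[((\eta-p_j)/m_j)'\bigr]$ is defined on some interval straddling $c_j$ and maps it into $J$.*

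*Proof.* (a) Let $k>G_j$. Then $\log k'\in U_{j+1}$, whereas $\log k'-k\in L_{j+1}$ because $k'e^{-k}$ is integrable. Translation by an element of $G_{j+1}$ preserves both sides of $c_{j+1}$. Hence $k\notin G_{j+1}$, which proves the inclusion.

Suppose that $G_j=\mathcal O$. Then also $G_{j+1}=\mathcal O$. Put $g=e^{p_{j+1}}$. If $m_{j+1}=1$, then $g$ is integrable and every positive integrable element is $O(g)$. This fails for $g/(\int_t^\infty g)^{1/2}$. If $m_{j+1}=-1$, then $g$ is not integrable, and $g=O(\tilde g)$ for every positive non-integrable $\tilde g$. This fails for $\tilde g=g/\int g$.

(b) Put $k=p_{j+1}-\log h'$. If $-k>G_j$, then $\log h'=p_{j+1}-k\in U_{j+1}$ by (a) and (7). This contradicts $h\in G_j$. If $k>G_j$, then similarly $\log h'+k/2=p_{j+1}-k/2\in L_{j+1}$. However, $h'>(k/2)'e^{-k/2}$, since only the right-hand side is integrable. Thus $\int h'e^{k/2}>G_j$, contradicting (9).

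(c) By (b), the element $\log h'$ of $L_{j+1}$ lies in $p_{j+1}+G_{j+1}$. For $m_{j+1}=-1$, this coset would be contained in $U_{j+1}$.

(d) Write $J=[a,b]$, and take an infinite $h\in G_j$. If
$$h+\int e^a\le\zeta\le-h+\int e^b,$$
then $\zeta-\int e^a$ and $\int e^b-\zeta$ are infinite, so $e^a<\zeta'<e^b$. The corresponding elements $\eta=p_j+m_j\zeta$ form an interval straddling $c_j$. ∎

### B. Interpolation across a gap

Let $r$ be the terminal index in the finite case, and any positive integer in the infinite case. Choose representatives of the germs involved, and consider the chain of integrators
$$y=\eta_0,\qquad \eta_j=p_j+m_j\zeta_j,\qquad \zeta_j'=e^{\eta_{j+1}},\qquad 0\le j<r. \tag{10}$$
It is posed on a late half-line $[t_0,\infty)$, with input $\eta_r$ and fixed real initial values $\zeta_j(t_0)$. Put $\sigma_r=\prod_{j<r}\operatorname{sign}m_j$. Call $U_r$ the *safe* side of $c_r$ if $\sigma_r=1$, and call $L_r$ the safe side if $\sigma_r=-1$. Two properties follow from (7), (9) and (10).

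- **(P1)** The output $y$ depends causally on the input, and continuously with respect to locally uniform convergence. It is nondecreasing in $\sigma_r\eta_r$.
- **(P2)** If the germ of $\eta_r$ lies in $M$, then so does that of $y$. For any initial values, a safe input gives $y\in U(x)$, and an unsafe input gives $y\in L(x)$.

In (P2), $y\in L(x)$ means that $y<x$ frequently. Since $U(x)$ has no least element, $y\in U(x)$ implies that $y>x$ eventually.

Define
$$w=\eta_r\ \text{ in the finite case},\qquad w=\zeta_0'\ \text{ in the infinite case}.$$

For $\theta\in[0,1]$, we define an interpolant $[a,b]_\theta$. In the finite case, it is $(1-\theta)a+\theta b$. In the infinite case, it is determined by
$$E([a,b]_\theta)=(1-\theta)E(a)+\theta E(b),\qquad E(\eta)=\exp\Bigl(-\frac{\eta-p_r}{2m_r}\Bigr). \tag{11}$$
At each time, the interpolant moves continuously and monotonically from $a$ to $b$ as $\theta$ goes from $0$ to $1$.

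Finally, fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\Theta$ be the family of functions
$$\vartheta(s)=\lambda\bigl(\chi(s-A)-\chi(s-B)\bigr),\qquad 0\le\lambda\le1,\quad A+1\le B\le\infty, \tag{12}$$
where the second term is zero if $B=\infty$. These functions take values in $[0,1]$, and their derivatives of each order are uniformly bounded.

**Lemma 4.** *Let $P\in M\{Y\}$ be nonzero. In the infinite case, let $r$ exceed the order of $P$. There are an interval $I$ straddling $c_r$ and an infinite $h\in M$ with the following property. For any $a,b\in I$, any sufficiently large $t_0$ and any initial values in (10), there is a time $t_1$ such that every input*
$$\eta_r=[a,b]_{\vartheta\circ h},\qquad\vartheta\in\Theta,$$
*gives $P(w)(t)\ne0$ for all $t\ge t_1$.*

*Proof in the finite case.* Apply Lemma 2 to $c_r$, and take $I=[p-m,p+m]$. Then $w=p+mZ$, where
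$$Z=(1-\vartheta\circ h)\,\tilde a+(\vartheta\circ h)\,\tilde b,\qquad \tilde a,\tilde b\in\mathcal O.$$
The derivation $\delta$ maps $\mathcal O$ into $\mathcal O$, and $\delta^i(\vartheta\circ h)=\vartheta^{(i)}\circ h$. So each $\delta^iZ$ is eventually bounded, uniformly in $\vartheta$. By (8), $P(w)/P(p)\to1$ uniformly in $\vartheta$.

*Proof in the infinite case.* In this proof, "eventually" means after a time that does not depend on $\vartheta$.

*Step 1: expansion of $P(w)$.* Put $w_j=\zeta_j'$ for $0\le j<r$, so that $w_0=w$. For $j\le r-2$, we have $w_j'=w_j(p_{j+1}'+m_{j+1}w_{j+1})$. By induction, for $i<r$,
$$w^{(i)}=\pm w_0w_1\cdots w_i+(\text{a polynomial over $M$ in }w_0,\dots,w_{i-1}).$$
This triangular substitution has a rational inverse. It therefore turns $P$ into a nonzero polynomial in $w_0,\dots,w_{r-1}$. Let $N\ge1$ bound its degree. Then
$$P(w)=\sum_\nu\pm\exp\Bigl(d_\nu+\sum_{j=1}^r\nu_jm_j\zeta_j\Bigr), \tag{13}$$
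where $\nu$ runs over a nonempty subset of $\{0,\dots,N\}^r$ and $d_\nu\in M$.

*Step 2: choice of $h$ and $I$.* Put $\epsilon=1/(4N)$. By Lemma 3(a), choose an infinite $h\in G_r$. By Lemma 3(b), $k_{j+1}:=p_{j+1}-\log h'$ lies in $G_j$, and
$$\zeta_j'=h'\exp(k_{j+1}+m_{j+1}\zeta_{j+1}),\qquad 0\le j<r. \tag{14}$$
Let $\mathcal F\subset M$ be a finite set containing $h$, the elements $k_1,\dots,k_r$, all differences $d_\nu-d_\mu$, and one element of each nonempty set $G_j\setminus G_{j+1}$ with $j<r$.

Successively for $j=1,\dots,r$, choose $\alpha_j\in G_j$ and $\beta_j>G_j$ such that
$$|e|\le\epsilon\alpha_j\quad(e\in\mathcal F\cap G_j),\qquad \beta_j\le\epsilon|e|\quad(e\in\mathcal F\setminus G_j), \tag{15}$$
and, when $j\ge2$,
$$p_j+m_j[\alpha_j,\beta_j]\subseteq\bigl[\log(2\alpha_{j-1}'),\ \log(\beta_{j-1}'/2)\bigr]. \tag{16}$$
This is possible because $G_j$ is a convex subgroup and the right-hand side of (16) straddles $c_j$. Note that $\alpha_j\ge h$, so $\alpha_j$ and $\beta_j$ are infinite. Set $I=p_r+m_r[\alpha_r,\beta_r]$ and $\zeta_r=(\eta_r-p_r)/m_r$.

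We claim that, eventually,
$$\alpha_j\le\zeta_j\le\beta_j,\qquad 1\le j\le r. \tag{17}$$
For $j=r$, this holds by the choice of input. If it holds at level $j+1$, then (16) gives $2\alpha_j'\le\zeta_j'\le\beta_j'/2$ eventually. On compact time intervals, $\zeta_j$ is bounded uniformly in $\vartheta$. Integration now gives (17) at level $j$.

*Step 3: separation of the levels.* We prove by downward induction that, eventually,
$$\zeta_j'\le h'e^{\zeta_j/2}\quad(1\le j\le r),\qquad \zeta_{j+1}\le\epsilon\zeta_j\quad(1\le j<r). \tag{18}$$
The germs $E(a)$ and $E(b)$ lie in $M$ and tend to zero. By (11), the derivative of $e^{-\zeta_r/2}$ is therefore $o(h')$, uniformly in $\vartheta$. This gives the first inequality for $j=r$.

Suppose that the first inequality holds at level $j+1$. If $G_{j+1}\ne G_j$, the second inequality at level $j$ follows from (15) and (17), applied to an element of $\mathcal F\cap(G_j\setminus G_{j+1})$. If $G_{j+1}=G_j$, then $m_{j+1}=1$ by Lemma 3(c), and $|k_{j+1}|\le\zeta_{j+1}/4$. By (14), $\zeta_j'\ge h'e^{3\zeta_{j+1}/4}$. Hence, eventually,
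$$\zeta_{j+1}'\le e^{-\zeta_{j+1}/4}\,\zeta_j'\le\tfrac\epsilon2\,\zeta_j'.$$
Since $\zeta_j\ge h\to\infty$, integration again gives the second inequality. In both cases, (14) then yields $\zeta_j'\le h'e^{2\epsilon\zeta_j}\le h'e^{\zeta_j/2}$, completing the induction.

*Step 4: one term dominates.* Take distinct indices $\nu,\mu$ in (13), and let $j$ be the first position at which they differ. By (18), eventually,
$$\tfrac12\zeta_j\le\Bigl|\sum_{i\ge j}(\nu_i-\mu_i)m_i\zeta_i\Bigr|\le2N\zeta_j.$$
By (15) and (17), $|d_\nu-d_\mu|$ is either at most $\zeta_j/4$ or at least $4N\zeta_j$. The two exponents in (13) therefore differ by at least $\zeta_j/4\ge h/4$. As $h\to\infty$, at every sufficiently late time the largest term in absolute value exceeds the sum of the absolute values of the others. Thus $P(w)\ne0$ eventually. ∎

### C. Proof of Lemma 1

Enlarge $K$ within $M$, keeping it countable, so that it contains all $p_j$ and $m_j$. List the nonzero elements of $K\{Y\}$ as $P_1,P_2,\dots$, and put $\Pi_s=P_1\cdots P_s$. Apply Lemma 4 to each $\Pi_s$, with nondecreasing levels $r_s$, to obtain $I_s$ and $h_s$.

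We construct $y$ by modifying it on later and later half-lines. At the start of stage $s$, the current function is eventually an output of (10) at level $r_s$, with a safe input $u_s\in I_s$. For stage 1, take any such output.

Each stage consists of two moves. In each move, we fix a late time $t_0$, keep the current values $\zeta_j(t_0)$, and use an input $[u_s,b]_{\vartheta\circ h_s}$ with $\vartheta$ as in (12). This leaves the function unchanged up to the time $t_A=h_s^{-1}(A)$. We always take $t_A$ beyond the time $t_1$ of Lemma 4. The modified function then satisfies
$$\Pi_s(w)\ne0\quad\text{on }[t_A,\infty). \tag{19}$$

*First move: creating a contact.* Choose an unsafe $b\in I_s$. By (P2), we may take $A$ so large that the current function exceeds $x$ on $[t_A,\infty)$.

For $\lambda=1$ and $B=\infty$, the input is eventually unsafe. The output therefore lies below $x$ at some time $t^*>t_A$. Fix a finite $B\ge\max\{A+1,h_s(t^*)\}$, and let $y^\lambda$ be the output for $\lambda\in[0,1]$. By causality, $y^1(t^*)<x(t^*)$.

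The input of $y^1$ is eventually $u_s$, so $y^1>x$ on some half-line $[T,\infty)$. By (P1), $y^\lambda\ge y^1$ for every $\lambda$. The continuous function
$$\lambda\mapsto\min_{t\in[t_A,T]}\bigl(y^\lambda(t)-x(t)\bigr)$$
is positive at $0$ and negative at $1$. Choose $\lambda$ at which it vanishes, and make $y^\lambda$ the current function. It is at least $x$ on $[t_A,\infty)$ and meets $x$ there. Its input is again eventually $u_s$.

*Second move: preparing the next stage.* Choose a safe $b\in I_s$ between $u_s$ and the gap, so close to the gap that
$$u_{s+1}:=D_{r_{s+1}-1}\circ\dots\circ D_{r_s}(b)$$
is defined and lies in $I_{s+1}$. If $r_{s+1}=r_s$, this just means $b\in I_{s+1}$. Otherwise, it is possible by Lemma 3(d). The element $u_{s+1}$ is safe by (9).

Let $y^*$ be the output for the input $b$ on $[t_0,\infty)$. By (P2), we may take $A$ so large that $y^*>x$ on $[t_A,\infty)$. Use $\lambda=1$ and $B=\infty$. By (P1), the new output is at least $y^*$, so it exceeds $x$ on $[t_A,\infty)$. Its input at level $r_{s+1}$ is eventually $u_{s+1}$, as the next stage requires.

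*Passage to the limit.* Choose the starting times of the moves to increase to infinity, each beyond all contacts created earlier. Every element of $M$ is eventually $C^k$ for each $k$. We can thus also require that all functions used in the $k$th move are $C^k$ on a half-line that begins before that move.

The functions stabilize on compact intervals to a limit $y$ that touches $x$. The associated function $w$ is eventually $C^k$ for every $k$. By (19), $P_s(w)$ has no zero after the start of stage $s$.

Consequently, the germs $P(w)/Q(w)$, with $P,Q\in K\{Y\}$ and $Q\ne0$, form a Hardy field containing $K$. Extend it to a maximal Hardy field. By (10), $y$ is obtained from $w$ and elements of $K$ by finitely many ring operations, exponentiations and integrations. By Proposition 2(a), this maximal field contains $y$. ∎

### D. Proof of Theorem 2

By Proposition 2(b), there is a Hardy field germ $b\ge\max_i x_i$. Choose a set $S\subseteq\mathcal I_n$ of largest size such that some Hardy field contains $b$ and, for every $i\in S$, a germ $y_i$ touching $x_i$. Extend this field to a maximal Hardy field $M$. Property (6) clearly holds for $i\in S$.

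Let $i\notin S$. Then $-1\in L(x_i)$ and $b\in U(x_i)$. If these sets formed a gap, we could apply Lemma 1 to the countable differential field generated by $b$ and the $y_j$, $j\in S$. This would enlarge $S$. Hence $L(x_i)$ has a greatest element or $U(x_i)$ has a least element. Call that element $y_i$. It satisfies (6). Since $x\ge0$ and (6) holds for every positive $\varepsilon\in M$, we also have $y\ge0$.

Suppose that the differential inequality fails in component $i$. Then
$$y_i'-F_i(t,y)=2d$$
for some positive $d\in M$. Continuity of $F$ transfers to $M$, so there is a positive $\varepsilon\in M$ such that
$$z\ge0,\quad\|z-y\|_\infty\le\varepsilon\quad\Longrightarrow\quad F_i(t,z)\le F_i(t,y)+d. \tag{20}$$
Quantified over $z$, this is a semialgebraic relation between $t,y,\varepsilon$ and $d$. Thus it holds for all real $z$ at all sufficiently late times.

Put $e=x_i-y_i$. At a late time with $e\ge-\varepsilon$, define $z_i=x_i$ and $z_j=y_j+\varepsilon$ for $j\ne i$. By (6), $x\le z$ and $\|z-y\|_\infty\le\varepsilon$. The Kamke condition and (20) give $x_i'\le F_i(t,z)\le y_i'-d$. Hence, eventually,
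$$e\ge-\varepsilon\quad\Longrightarrow\quad e'\le-d. \tag{21}$$

Define positive elements of $M$ by
$$\kappa_0=\tfrac12\int_t^\infty\min\{d(s),s^{-2}\}\,ds,\qquad\kappa=\min\{\varepsilon,\kappa_0\}.$$
Both $\kappa$ and $\kappa_0-\kappa$ are nonnegative and tend to zero. Therefore $-d/2\le\kappa_0'\le\kappa'<0$.

By (21), at late times $e+\kappa$ has negative derivative wherever it is nonnegative. Once it is negative, it stays negative. By (6), it is frequently positive, so $e\ge-\kappa$ eventually. Also $e\le\kappa$ eventually, by (6). Thus $e\to0$, and (21) gives $(e-2\kappa)'\le0$ eventually. A nonincreasing function with limit zero is nonnegative, so $e\ge2\kappa$. This contradicts $e\le\kappa$. ∎

### E. Proof of Theorem 1

In a maximal Hardy field and in $\mathbb T$, the real numbers are the elements with derivative zero. Solvability of (E1), solvability of (E2), and existence of an unbounded solution of (E1) are therefore expressed by sentences with real parameters. By Section II-C, each sentence has the same truth value in $\mathbb T$ and in every maximal Hardy field. This proves $2)\Leftrightarrow3)$, and it lets us work with Hardy fields from now on.

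*Finite escape.* Suppose that a solution $x$ has a finite escape time $T$. Then $z(s)=x(T-1/s)$ is unbounded and satisfies $dz/ds=f(z)/s^2$ for large $s$. Theorem 2 gives $y\ge0$ with $s^2y'\le f(y)$ and $z\le y+\mathbf 1$ eventually. This is a solution of (E2).

Conversely, let $y$ solve (E2). After a shift of time, $s^2y'(s)\le f(y(s))$ for all $s\ge s_0>0$. With $T=1/s_0$, the function $\tilde y(t)=y(1/(T-t))$ is unbounded on $[0,T)$ and satisfies $\tilde y'\le f(\tilde y)$. By Proposition 1, the solution from $\tilde y(0)$ escapes by time $T$. Thus (1) is forward complete exactly when (E2) has no solution.

*Behavior as $t\to\infty$.* Assume that (1) is forward complete. For any solution $x$, Theorem 2 gives a vector $y\ge0$ in a Hardy field with
$$\dot y\le f(y),\qquad x\le y+t^{-1}\mathbf 1$$
eventually. If $x$ does not tend to zero, then $\sum_iy_i$ has a positive or infinite limit, so $y$ solves (E1). If $x$ is unbounded, so is $y$.

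Conversely, let $y$ solve (E1). For large $t_0$, Proposition 1 gives $x(t,y(t_0))\ge y(t_0+t)$. This solution does not tend to zero, and it is unbounded if $y$ is. We have proved the boundedness criterion, and we have shown that statement 2) holds exactly when all solutions exist for all $t\ge0$ and tend to zero.

*Lyapunov stability.* Suppose that all solutions tend to zero, and let $\epsilon>0$. Choose $T$ with $x(t,\mathbf 1)<\epsilon\mathbf 1$ for $t\ge T$. By continuous dependence, there is $\rho\in(0,1]$ with $x(t,\rho\mathbf 1)<\epsilon\mathbf 1$ on $[0,T]$. By monotonicity, $0\le x_0\le\rho\mathbf 1$ implies $x(t,x_0)<\epsilon\mathbf 1$ for all $t\ge0$. Hence $1)\Leftrightarrow2)$. ∎

### F. Proof of Theorem 3

Suppose first that $f$ is semialgebraic over $\mathbb Q$, and fix one of the three properties. From a description of the graph of $f$, Theorem 1 provides an explicit formula $\Phi(a)$ such that, for real $a$, $\Phi(a)$ holds in $\mathbb T$ exactly when $a\in A$ and $f(\cdot,a)$ has the property. By Proposition 3(c), these parameters form a semialgebraic set over $\mathbb Q$.

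To compute the set, enumerate the Boolean combinations $\Psi$ of rational polynomial inequalities. For each, decide the sentence (3) using Proposition 3(b), and return the first $\Psi$ for which it holds. The search terminates by Proposition 3(c). For a single system, it suffices to decide the sentence $\Phi$.

For a general semialgebraic family, treat the finitely many real coefficients in its description as additional free variables of $\Phi$. The required set is then a section of a semialgebraic set, and hence is semialgebraic. ∎

## References

[1] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.

[2] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[3] B. S. Rüffer, C. M. Kellett, and S. R. Weller, "Connection between cooperative positive systems and integral input-to-state stability of large-scale systems," *Automatica*, vol. 46, 2010.

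[4] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[5] H. R. Feyzmahdavian, B. Besselink, and M. Johansson, "Stability analysis of monotone systems via max-separable Lyapunov functions," arXiv:1607.07966, 2016.

[6] G. Dirr, H. Ito, A. Rantzer, and B. S. Rüffer, "Separable Lyapunov functions for monotone systems: Constructions and limitations," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 20, 2015.

[7] J.-F. Jiang, "On the global stability of cooperative systems," *Bull. London Math. Soc.*, vol. 26, 1994.

[8] D. Angeli and A. Astolfi, "A tight small-gain theorem for not necessarily ISS systems," *Systems Control Lett.*, vol. 56, 2007.

[9] H. Ito, S. Dashkovskiy, and F. Wirth, "Capability and limitation of max- and sum-type construction of Lyapunov functions for networks of iISS systems," *Automatica*, vol. 48, 2012.

[10] S. Coogan, "A contractive approach to separable Lyapunov functions for monotone systems," arXiv:1704.04218, 2017.

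[11] X. Duan, S. Jafarpour, and F. Bullo, "Graph-theoretic stability conditions for Metzler matrices and monotone systems," arXiv:1905.05868, 2019.

[12] V. I. Arnold, "Algebraic unsolvability of the problem of Ljapunov stability and the problem of topological classification of singular points of an analytic system of differential equations," *Funct. Anal. Appl.*, vol. 4, 1970.

[13] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[14] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[15] M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, *Asymptotic Differential Algebra and Model Theory of Transseries*, Annals of Mathematics Studies, vol. 195. Princeton University Press, 2017.

[16] M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, "Maximal Hardy fields," arXiv:2304.10846, 2023.

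[17] M. Aschenbrenner, L. van den Dries, and J. van der Hoeven, "Filling gaps in Hardy fields," arXiv preprint, 2023.

[18] G. Sjödin, "Hardy-fields," *Ark. Mat.*, vol. 8, 1971.

[19] M. Boshernitzan, "Hardy fields and existence of transexponential functions," *Aequationes Math.*, vol. 30, 1986.

[20] M. Rosenlicht, "Hardy fields," *J. Math. Anal. Appl.*, vol. 93, 1983.

[21] W. Walter, *Differential and Integral Inequalities*. Springer, 1970.

[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
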